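# Robust Policy Gradient Is Fast for Almost Every Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust policy gradient finds an $\epsilon$-optimal policy in $O(1/\epsilon)$ iterations if the robust return is smooth, but the return is often not even differentiable. We show that the rate survives without this assumption, for every s-rectangular uncertainty set and almost every reward. Under reward noise of width $\sigma$, the expected iteration count is $\tilde O(1/(\sigma\epsilon))$, with polynomial dependence on the remaining parameters. No step size rule improves this by more than logarithmic factors. For smooth returns, the expected count drops to $O(\sigma^{-1}\log^2(1/\epsilon))$. The main tool is an exact isolation theorem: the perturbed problem has quadratic growth with modulus $\delta$ with probability at least $(1-\delta/\sigma)^{SA}$, whatever the uncertainty set and the discount factor. This bound is attained.

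## 1 Introduction

A robust Markov decision process (MDP) evaluates each policy under the worst model in an uncertainty set. When the set is s-rectangular, that is, a product over states, the problem admits dynamic programming [2, 3]. Robust policy gradient is a simpler method. It computes a worst model for the current policy and takes a projected gradient step in that model.

The analysis in [1] gives this method the non-robust iteration complexity $O(1/\epsilon)$, provided the robust return is smooth. However, the return is a minimum over models, and it has kinks where the worst model switches. These kinks can contain the optimal policy and persist under all small changes of the reward. So the hypothesis of [1] is not generic. We ask whether its conclusion is:

> For a fixed uncertainty set, how rare are the rewards on which robust policy gradient is slow?

In a non-robust MDP, random rewards separate the best action from the second best. An s-rectangular problem may instead have a stochastic optimal policy, whose actions remain tied after every small perturbation. We therefore measure the quadratic growth of the Bellman objective around its maximizer. We call its modulus $\kappa$ the *robust gap*. Our contributions are as follows.

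- We find the exact worst-case distribution of $\kappa$ under independent reward noise (Theorem 1). No robust MDP is more likely to have a small gap than a non-robust MDP whose actions are all identical.
- We prove a PL condition that involves $\kappa$. It gives linear convergence for smooth returns (Theorem 2) and complexity $\tilde O(1/(\epsilon(\kappa+\epsilon)))$ without differentiability (Theorem 3). The rate $O(1/\epsilon)$ follows for almost every reward.
- We show that the resulting smoothed complexity $\tilde O(1/(\sigma\epsilon))$ is tight for the method, even if the step sizes are chosen after seeing the noise (Theorem 4).

### Related Work

Table 1: Iteration complexity of projected policy gradient, as a function of $\epsilon$ and $\sigma$.

| Setting | Complexity | Remark |
|---|---|---|
| Non-robust | $O(\epsilon^{-1})$ | [4] |
| s-rectangular, smooth return | $O(\epsilon^{-1})$ | [1] |
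| Robust, under sub-gradient dominance | $O(\epsilon^{-4})$ | [5, 6] |
| s-rectangular, almost every reward | $O(\epsilon^{-1})$ | Corollary 2 |
| s-rectangular, expectation over noise | $\tilde\Theta(\sigma^{-1}\epsilon^{-1})$ | Corollary 2, Theorem 4 |
| Smooth return, expectation over noise | $O(\sigma^{-1}\log^2(1/\epsilon))$ | Section 3.2 |

**Robust policy gradient.** The $O(\epsilon^{-4})$ bound of [5] relies on sub-gradient dominance. Kitamura et al. [6] show that this property fails for general sets, give sufficient conditions for it, and list the s-rectangular case as open. A logarithmic bound for mirror descent with growing steps is reported in [7]. With one state and Euclidean distance, that update coincides with ours, and Theorem 4 rules out such a bound for an arbitrary choice of worst model. Methods that solve Bellman updates converge linearly [8], but they need more than a worst model of the current policy.

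**Isolation.** The isolation lemma [9] says that random weights give a finite set system a unique optimum with high probability. For non-robust MDPs with uniform noise, Li et al. [10, Lemma 6] obtain an action gap of $\beta\sigma(1-\gamma)/(3SA^2)$ with probability $1-\beta$. Theorem 1 improves this to $\beta\sigma/(SA)$ and extends it to all s-rectangular sets. Loff and Skomra [11] prove isolation for deterministic turn-based games. Our proof is a continuous analogue of Ta-Shma's counting argument [12], combined with the sliding paraboloids of Jensen's lemma [13, Lemma A.3].

**Generic and smoothed optimization.** Almost every linear perturbation of a convex problem has quadratic growth, by Alexandrov's theorem applied to the conjugate. See [14] for semialgebraic problems. Our return need not be concave or semialgebraic, and the reward does not perturb it linearly. Smoothed bounds for gradient methods are known for matrix games [15] and for smooth objectives [16].

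## 2 Preliminaries

**Notation.** The state and action sets $\mathcal S,\mathcal A$ have sizes $S$ and $A\ge2$. We write $\Delta_{\mathcal Z}$ for the simplex over $\mathcal Z$, $\|\cdot\|$ for the Euclidean norm, and $\mathbf 1$ for the all-ones vector. The policy set is $\Pi=(\Delta_{\mathcal A})^{\mathcal S}$. The discount factor is $\gamma\in[0,1)$, the horizon is $H=1/(1-\gamma)$, and the initial distribution is $\mu$.

### 2.1 Robust Markov Decision Processes

Let $\mathcal U=\times_s\mathcal U_s$, where each $\mathcal U_s\subset(\Delta_{\mathcal S})^{\mathcal A}\times\mathbb R^{\mathcal A}$ is a nonempty compact set of transitions and rewards at state $s$. Convexity is not needed. Define
$$f_s(p,v):=\min_{(P,R)\in\mathcal U_s}\sum_a p(a)\big[R(s,a)+\gamma\langle P(\cdot|s,a),v\rangle\big].$$
This function is continuous. It is concave in $p$, and it is monotone and $\gamma$-Lipschitz in $v$ for the sup norm.

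The robust value $v^\pi$ is the fixed point of $(T^\pi v)(s):=f_s(\pi_s,v)$. It is the coordinatewise minimum of the values of $\pi$ over $\mathcal U$, and a single model attains it. The optimal value satisfies $v^*(s)=\max_pf_s(p,v^*)$, and any choice of maximizers gives a policy $\pi^*$ with $v^{\pi^*}=v^*\ge v^\pi$ for all $\pi\in\Pi$ [3]. Monotonicity gives the comparison principle
$$T^\pi u\ge u\implies v^\pi\ge T^\pi u.\tag{1}$$
The robust return is $\rho^\pi:=\langle\mu,v^\pi\rangle$, and the sub-optimality is $D(\pi):=\rho^{\pi^*}-\rho^\pi$.

### 2.2 Robust Gradient Method

The following assumption is used in all convergence results. Theorem 1 does not need it.

**Assumption 1.** *All rewards lie in $[0,1]$, and $\mu_{\min}:=\min_s\mu(s)>0$.*

We write $C:=H/\mu_{\min}$, the usual upper bound on the distribution mismatch constant. Let $(P,R)$ be any model that minimizes the return of $\pi$. Since $\mu$ has full support, the value of $\pi$ in this model is $v^\pi$. Set
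$$d^\top=\mu^\top(I-\gamma P^\pi)^{-1},\qquad Q(s,a)=R(s,a)+\gamma\langle P(\cdot|s,a),v^\pi\rangle,\qquad \partial\rho^\pi(s,a)=d(s)Q(s,a),$$
where $P^\pi$ is the transition matrix of $\pi$ under $P$. Then $\sum_sd(s)=H$ and $\|\partial\rho^\pi\|^2\le AH^4$. Robust policy gradient is
$$\pi_{k+1}=\mathbf{proj}_\Pi(\pi_k+\eta_k\,\partial\rho^{\pi_k}).\tag{2}$$
We write $D_k=D(\pi_k)$ and $\tau_\epsilon=\min\{k:D_k\le\epsilon\}$ for $0<\epsilon\le H$. From time $\tau_\epsilon$ on, the best iterate is $\epsilon$-optimal.

### 2.3 Robust Gap and Reward Noise

**Definition 1.** The *robust gap* $\kappa_s$ is the largest $\delta\ge0$ for which some $p\in\Delta_{\mathcal A}$ satisfies
$$f_s(q,v^*)+\tfrac\delta2\|q-p\|^2\le f_s(p,v^*)\qquad\forall q\in\Delta_{\mathcal A}.\tag{3}$$
We set $\kappa=\min_s\kappa_s$.

The largest $\delta$ exists by compactness, and we can always take $p=\pi^*_s$. In a non-robust MDP, the left side of (3) is convex in $q$, so only the vertices need checking. In that case $\kappa_s$ is exactly the difference between the two largest optimal Q-values at $s$.

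For $\xi\in\mathbb R^{\mathcal S\times\mathcal A}$, let $\mathcal U+\xi=\{(P,R+\xi):(P,R)\in\mathcal U\}$, with gaps $\kappa_s(\xi)$. We call $\xi$ a **$\sigma$-noise** if its entries are independent and have unimodal densities bounded by $1/\sigma$. Examples are uniform noise on $[0,\sigma]$ and Gaussian noise with standard deviation $\sigma/\sqrt{2\pi}$.

## 3 Main Results

We first determine the worst-case distribution of the gap, and then turn the gap into a PL condition.

### 3.1 Isolation

**Theorem 1 (Robust Isolation).** *For every s-rectangular $\mathcal U$, every $\gamma\in[0,1)$, every $\sigma$-noise $\xi$, and all $\delta_s\in[0,\sigma]$,*
$$\mathbb P\big(\kappa_s(\xi)\ge\delta_s\ \ \forall s\big)\ \ge\ \prod_s(1-\delta_s/\sigma)^A.$$
*Equality holds for uniform noise and any non-robust MDP in which, at each state, all actions have the same reward and transitions.*

The difficulty is that $v^*$ moves with $\xi$, and the curvature of $f_s(\cdot,v)$ can change abruptly with $v$. We handle this by using $v^*$ itself as a coordinate on reward space. We then solve the problem with a convex bonus $\frac{\delta_s}2\|p\|^2$ and linearize the bonus at the solution. This produces a nearby reward with gap at least $\delta_s$, and it does so without decreasing volume.

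**Lemma 1 (Volume Expansion).** *Fix $\delta_s\ge0$. Let $\mathcal G=\{\xi:\kappa_s(\xi)\ge\delta_s\ \forall s\}$ and $B=\prod_s[-\delta_s/2,\delta_s/2]^{\mathcal A}$. For every compact $O\subset\mathbb R^{\mathcal S\times\mathcal A}$,*
$$\operatorname{vol}(\mathcal G\cap O)\ge\operatorname{vol}\{x:x+B\subset O\}.$$

*Proof.* The set $\mathcal G$ is closed, because $v^*$ is continuous in $\xi$ and $\Delta_{\mathcal A}$ is compact.

*Step 1: coordinates.* Let $V=\{r\in\mathbb R^{\mathcal A}:\langle r,\mathbf 1\rangle=0\}$. Write $\xi_s=r_s+c_s\mathbf 1$ with $r_s\in V$, and normalize Lebesgue measure on $V^{\mathcal S}$ so that $d\xi=dr\,dc$. Define
$$F_s(r,v)=\max_{q\in\Delta_{\mathcal A}}\big[f_s(q,v)+\langle q,r_s\rangle\big],\qquad \tilde F_s(r,v)=\max_{q\in\Delta_{\mathcal A}}\big[f_s(q,v)+\langle q,r_s\rangle+\tfrac{\delta_s}2\|q\|^2\big].$$
Both maps are Lipschitz, and both are $\gamma$-contractions in $v$. Put
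$$\Phi(r,v)_s=r_s+\big(v(s)-F_s(r,v)\big)\mathbf 1,$$
and define $\tilde\Phi$ in the same way from $\tilde F$.

The equation $\Phi(r,v)=\xi$ reads $v=c+F(r,v)$. It has a unique solution, which is Lipschitz in $(r,c)$ and is the optimal value of $\mathcal U+\xi$. Thus $\Phi$, and likewise $\tilde\Phi$, is a bi-Lipschitz bijection from $V^{\mathcal S}\times\mathbb R^{\mathcal S}$ onto reward space.

By Rademacher's theorem, $F$ is differentiable outside a null set $Z$. The change of variables formula gives
$$\operatorname{vol}\Phi(W)=\int_WJ\,dr\,dv,\qquad J=|\det(I-\nabla_vF)|,\tag{4}$$
for Borel $W$, where we set $J=0$ on $Z$. The same holds for $\tilde\Phi$, with $\tilde J$ defined from $\tilde F$.

*Step 2: linearizing the bonus.* Given $(z,v)$, choose a maximizer $p_s$ in each $\tilde F_s(z,v)$ and set
$$r_s=z_s+\delta_s\big(p_s-\tfrac1A\mathbf 1\big).$$
Call any such $r$ a *lift* of $z$ at $v$. With $e_s=\delta_s/A-\delta_s\|p_s\|^2/2$, every $q\in\Delta_{\mathcal A}$ satisfies
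$$\langle q,z_s\rangle+\tfrac{\delta_s}2\|q\|^2=\langle q,r_s\rangle+\tfrac{\delta_s}2\|q-p_s\|^2+e_s.\tag{5}$$
Lifts have three properties.

(a) *$\Phi(r,v)$ lies in $\mathcal G\cap(\tilde\Phi(z,v)+B)$.* By (5), the optimality of $p_s$ means that
$$f_s(q,v)+\langle q,r_s\rangle+\tfrac{\delta_s}2\|q-p_s\|^2\le f_s(p_s,v)+\langle p_s,r_s\rangle\qquad\forall q.$$
This is (3) for $\mathcal U+\Phi(r,v)$, whose optimal value is $v$. It also gives $\tilde F_s(z,v)=F_s(r,v)+e_s$. Hence
$$\Phi(r,v)_s-\tilde\Phi(z,v)_s=\delta_s\big(p_s-\tfrac12\|p_s\|^2\mathbf 1\big).$$
Finally, $-\frac12\le p_s(a)-\frac12\|p_s\|^2\le p_s(a)-\frac12p_s(a)^2\le\frac12$.

(b) *For fixed $v$, the point $z$ is a 1-Lipschitz function of its lift.* Let $r,r'$ lift $z,z'$ through $p,p'$. Adding the two optimality inequalities gives $\langle p_s-p'_s,z_s-z'_s\rangle\ge0$. Therefore
$$\|r_s-r'_s\|=\|z_s-z'_s+\delta_s(p_s-p'_s)\|\ge\|z_s-z'_s\|.$$

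(c) *If $F$ is differentiable at $(r,v)$ and $\tilde F$ at $(z,v)$, then $J(r,v)=\tilde J(z,v)$.* By (5), $\tilde F_s(z,u)\ge F_s(r,u)+e_s$ for all $u$. Equality holds at $u=v$, so the two derivatives in $v$ agree there.

*Step 3: comparing volumes.* Let $W=\Phi^{-1}(\mathcal G\cap O)$ and $\tilde W=\tilde\Phi^{-1}\{x:x+B\subset O\}$. For almost every $v$, the slice $Z_v=\{r:(r,v)\in Z\}$ is null. Fix such a $v$ and any $t>0$.

Suppose $(z,v)\in\tilde W$ and $\tilde J(z,v)>t$. By (a) and (c), a lift $r$ of $z$ has $(r,v)\in W$, and either $J(r,v)>t$ or $r\in Z_v$. A 1-Lipschitz map does not increase outer Lebesgue measure, so (b) gives
$$\operatorname{vol}\{z:(z,v)\in\tilde W,\ \tilde J(z,v)>t\}\le\operatorname{vol}\{r:(r,v)\in W,\ J(r,v)>t\}.$$
Integrate over $t$ and $v$, and apply (4). □

*Proof of Theorem 1.* Take upper semicontinuous versions $\varphi_{s,a}$ of the densities, and let $\varphi$ be their product. The sets $\{\varphi\ge t\}$ are compact for $t>0$. Applying Lemma 1 to them and integrating over $t$ gives
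$$\mathbb P(\xi\in\mathcal G)\ge\int\inf_{w\in B}\varphi(x+w)\,dx=\prod_{s,a}\int_{\mathbb R}\inf_{|w|\le\delta_s/2}\varphi_{s,a}(x+w)\,dx.$$
By unimodality, $I_t=\{\varphi_{s,a}\ge t\}$ is an interval. So the factor for $(s,a)$ equals $\int_0^{1/\sigma}(|I_t|-\delta_s)_+\,dt\ge1-\delta_s/\sigma$.

In the equality case, $\kappa_s(\xi)$ is the difference between the two largest entries of $\xi_s$. These differences are independent across states. The top spacing of $A$ uniform points in $[0,\sigma]$ is at least $\delta_s$ with probability $(1-\delta_s/\sigma)^A$. □

**Corollary 1.** *For every $\mathcal U$, we have $\kappa(\xi)>0$ for Lebesgue-almost every $\xi$. Under $\sigma$-noise, $\mathbb P(\kappa<\delta)\le SA\delta/\sigma$, and every nonincreasing $h\ge0$ satisfies*
$$\mathbb E\,h(\kappa)\le\frac{SA}\sigma\int_0^{\sigma/(SA)}h(t)\,dt.\tag{6}$$

*Proof.* The tail bound follows from Theorem 1 and Bernoulli's inequality. It says that $\kappa$ stochastically dominates a uniform variable on $[0,\sigma/(SA)]$, which gives (6). Taking Gaussian noise and $\delta\to0$ gives the first claim. □

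### 3.2 PL Condition and the Smooth Case

Define the ascent slope, which requires no differentiability, by
$$\chi(\pi)=\limsup_{\Pi\ni\pi'\to\pi}\frac{(\rho^{\pi'}-\rho^\pi)_+}{\|\pi'-\pi\|}.$$
For smooth returns, the gradient domination lemma of [1] gives $\chi^2\gtrsim D^2$. The gap adds a term linear in $D$, which dominates near the optimum.

**Lemma 2 (PL Condition with a Gap).** *For every $\pi\in\Pi$,*
$$D(\pi)\big(D(\pi)+\kappa\big)\le4C^2\chi(\pi)^2.$$

*Proof.* Let $e=\max_s(v^*(s)-v^\pi(s))\ge D(\pi)$, attained at $s$. We may assume $e>0$. Then
$$f_s(\pi^*_s,v^\pi)\ge v^*(s)-\gamma e=v^\pi(s)+e/H,$$
and in particular $\pi_s^*\neq\pi_s$. Replace $\pi_s$ by $(1-t)\pi_s+t\pi^*_s$ and leave the other states unchanged. By concavity and (1), the return rises by at least $t\mu(s)e/H\ge te/C$. Thus
$$\chi(\pi)\ge\frac e{C\|\pi^*_s-\pi_s\|}.$$
Next, monotonicity and (3) give
$$v^*(s)-e=f_s(\pi_s,v^\pi)\le f_s(\pi_s,v^*)\le v^*(s)-\tfrac\kappa2\|\pi^*_s-\pi_s\|^2.$$
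Since also $\|\pi^*_s-\pi_s\|^2\le2$, we get $(e+\kappa)\|\pi^*_s-\pi_s\|^2\le4e$. Hence $4C^2\chi(\pi)^2\ge e(e+\kappa)$. □

We assume a Lipschitz gradient explicitly in the next theorem, because differentiability does not imply it. For instance, an affine rescaling of $-|\pi(1)-\frac12|^{3/2}$ is the return of a one-state robust MDP.

**Theorem 2 (Smooth Case).** *Suppose $\rho$ has an $L$-Lipschitz gradient on $\Pi$, and let $\pi_{k+1}=\mathbf{proj}_\Pi(\pi_k+\frac1L\nabla\rho^{\pi_k})$. Then*
$$D_k-D_{k+1}\ge\frac{D_{k+1}(D_{k+1}+\kappa)}{32LC^2},\qquad \tau_\epsilon\le1+\Big(1+\frac{32LC^2}{\kappa+\epsilon}\Big)\log\frac H\epsilon.$$

*Proof.* We use the two standard estimates that also underlie [1, 4]. First, the sufficient increase inequality gives $D_k-D_{k+1}\ge\frac L2\|\pi_{k+1}-\pi_k\|^2$. Second, the projection inequality and smoothness give
$$\langle\nabla\rho^{\pi_{k+1}},\pi'-\pi_{k+1}\rangle\le2L\|\pi_{k+1}-\pi_k\|\,\|\pi'-\pi_{k+1}\|\qquad\forall\pi'\in\Pi.$$
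So $D_k-D_{k+1}\ge\chi(\pi_{k+1})^2/(8L)$, and Lemma 2 yields the recursion.

While $D_{k+1}>\epsilon$, we have $D_{k+1}\le D_k/(1+x)$ with $x=(\kappa+\epsilon)/(32LC^2)$. Conclude with $D_0\le H$ and $1/\log(1+x)\le1+1/x$. □

Convergence is therefore linear whenever $\kappa>0$. If $\mathcal U+\xi$ almost surely satisfies the hypotheses with a common $L$, then (6) gives
$$\mathbb E\,\tau_\epsilon\le1+\Big(1+\frac{32LC^2SA}\sigma\log\big(1+\tfrac\sigma{SA\epsilon}\big)\Big)\log\frac H\epsilon.$$

## 4 Non-Differentiable Case

Without smoothness, a step of (2) can decrease the return. We track a potential instead, in the spirit of the Moreau envelope analysis of [17]. To obtain a bound linear in $1/\kappa$, we use the fact that the return is concave up to a factor of two toward nearby policies that are better in every state. Let $r_0:=1/(C\sqrt A)$.

**Lemma 3 (Performance Difference for Dominating Policies).** *If $v^{\hat\pi}\ge v^\pi$ and $\|\hat\pi-\pi\|\le r_0$, then for every worst model of $\pi$,*
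$$\rho^{\hat\pi}-\rho^\pi\le2\langle\partial\rho^\pi,\hat\pi-\pi\rangle.$$

*Proof.* Let $(P,R)$ be the worst model. Put $u=v^{\hat\pi}-v^\pi\ge0$ and $h(s)=\langle\hat\pi_s-\pi_s,Q(s,\cdot)\rangle$. Using $(P,R)$ in the minimum that defines $T^{\hat\pi}v^{\hat\pi}$ gives $u\le h+\gamma P^{\hat\pi}u$. Therefore
$$\langle\partial\rho^\pi,\hat\pi-\pi\rangle=d^\top h\ge d^\top(I-\gamma P^{\hat\pi})u=\langle\mu,u\rangle-\gamma d^\top(P^{\hat\pi}-P^\pi)u.$$
Since $u\ge0$, entry $s$ of $(P^{\hat\pi}-P^\pi)u$ is at most
$$\tfrac12\|\hat\pi_s-\pi_s\|_1\|u\|_\infty\le\frac{\sqrt A\,r_0\langle\mu,u\rangle}{2\mu_{\min}}=\frac{\langle\mu,u\rangle}{2H}.$$
The entries of $d$ sum to $H$, which proves the claim. □

For $b>0$, define the potential
$$Y(\pi)=\min_{\pi'\in\Pi}\frac{D(\pi')+b\|\pi-\pi'\|^2/r_0^2}{D(\pi')+b}.\tag{7}$$
Taking $\pi'=\pi$ shows that $0\le Y(\pi)\le D(\pi)/(D(\pi)+b)<1$. Let $M:=128A^2C^4H^4$.

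**Lemma 4 (Sufficient Decrease of the Potential).** *Suppose $b\le\kappa+D(\pi)$, and let $\pi^+$ be obtained from $\pi$ by a step of size $\eta$. Then for some $\hat D\in[0,D(\pi)]$,*
$$Y(\pi^+)\le Y(\pi)-\frac{b\eta}{128C^2}\cdot\frac{D(\pi)-M\eta}{\hat D+b}.$$

*Proof.* Let $\hat\pi$ attain (7). Write $D=D(\pi)$, $\hat D=D(\hat\pi)$ and $Y=Y(\pi)$. Since $Y<1$, we have $\|\hat\pi-\pi\|<r_0$. Clearing the denominator in (7) gives
$$(1-Y)D(\pi')+b\|\pi-\pi'\|^2/r_0^2\ge bY\qquad\forall\pi'\in\Pi,$$
with equality at $\hat\pi$. So $\hat\pi$ minimizes
$$D(\pi')+K\|\pi-\pi'\|^2,\qquad K=\frac b{r_0^2(1-Y)}\le\frac{D+b}{r_0^2}.\tag{8}$$

*The minimizer dominates $\pi$.* We use policy switching [18]. Let $\pi'_s=\hat\pi_s$ where $v^{\hat\pi}(s)\ge v^\pi(s)$, and $\pi'_s=\pi_s$ elsewhere. With $u=\max(v^\pi,v^{\hat\pi})$, monotonicity gives $T^{\pi'}u\ge u$. Hence $v^{\pi'}\ge u$ by (1). Also $\|\pi'-\pi\|\le\|\hat\pi-\pi\|$. Since $\mu$ has full support, minimality in (8) forces $u=v^{\hat\pi}$. Thus $v^{\hat\pi}\ge v^\pi$ and $\hat D\le D$.

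*The minimizer removes a fixed fraction of the sub-optimality.* From (8), $\chi(\hat\pi)\le2K\|\hat\pi-\pi\|$ and $D-\hat D\ge K\|\hat\pi-\pi\|^2$. By Lemma 2,
$$D-\hat D\ge\frac{\chi(\hat\pi)^2}{4K}\ge\frac{r_0^2\hat D(\hat D+\kappa)}{16C^2(D+b)}.$$
If $\hat D\ge D/2$, then $D+b\le2D+\kappa\le4(\hat D+\kappa)$, and so
$$D-\hat D\ge\frac{r_0^2D}{128C^2}.\tag{9}$$
If $\hat D<D/2$, then (9) is immediate.

*The step.* The projection is nonexpansive, so Lemma 3 and (9) give
$$\|\pi^+-\hat\pi\|^2-\|\pi-\hat\pi\|^2\le-\eta(D-\hat D)+\eta^2AH^4\le-\frac{r_0^2\eta}{128C^2}(D-M\eta).$$
Using $\hat\pi$ as a candidate in the definition of $Y(\pi^+)$ finishes the proof. □

**Theorem 3 (Global Convergence).** *Let $\Lambda=1024MC^2=2^{17}A^2C^6H^4$. The following hold for every initial policy and every choice of worst models in (2).*

*(i) With the constant step $\eta_k=\epsilon/(2M)$,*
$$\tau_\epsilon\le\frac{\Lambda\log(3+\kappa/\epsilon)}{\epsilon(\kappa+\epsilon)}.$$

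*(ii) If $0<\delta\le\kappa$ and $\eta_k=\dfrac{512C^2}{\delta(k+2)}$, then for all $\epsilon$,*
$$\tau_\epsilon\le2\Lambda\Big(\frac1{\delta\epsilon}+\frac1{\delta^2}\Big).$$

*Proof.* Write $Y_k=Y(\pi_k)$ and $a_k=D_k/(D_k+b)\ge Y_k$. Put $\theta=\epsilon/(\epsilon+b)$, so that $a_k>\theta$ for $k<\tau_\epsilon$.

(i) Take $b=\kappa+\epsilon$. For $k<\tau_\epsilon$, Lemma 4 applies and $D_k-M\eta\ge D_k/2$. Since $a_k\ge(Y_k+\theta)/2$,
$$Y_{k+1}+\theta\le Y_k+\theta-\frac{b\eta}{256C^2}a_k\le\Big(1-\frac{b\eta}{512C^2}\Big)(Y_k+\theta).$$
Hence $\theta\le(1+\theta)\exp(-nb\epsilon/\Lambda)$ for all $n\le\tau_\epsilon$. The claim follows from $1+1/\theta=3+\kappa/\epsilon$.

(ii) Take $b=\delta$. Lemma 4 applies at every step and gives
$$Y_{k+1}\le Y_k-\frac{4a_k}{k+2}+\frac{2\Lambda}{\delta^2(k+2)^2}.$$
Use $4a_k\ge2Y_k+2a_k$ and multiply by $(k+1)(k+2)$:
$$(k+1)(k+2)Y_{k+1}\le k(k+1)Y_k-2(k+1)a_k+2\Lambda/\delta^2.$$
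Summing over $k<n$, for $n\le\tau_\epsilon$, gives $n(n+1)\theta\le2\Lambda n/\delta^2$. Thus $n\le2\Lambda/(\delta^2\theta)$. □

The step size in (i) uses neither $\kappa$ nor $\sigma$. The bound is $O(\epsilon^{-2})$ when $\kappa=0$, and Theorem 1 says how rarely $\kappa$ is small.

**Corollary 2 (Generic and Smoothed Complexity).** *Fix any s-rectangular $\mathcal U$, and run (2) on $\mathcal U+\xi$.*

*(a) For almost every $\xi$ satisfying Assumption 1, the steps $\eta_k=K/(k+2)$ give $\tau_\epsilon=O(1/\epsilon)$ for every sufficiently large $K$. The constants depend on the instance.*

*(b) Let $\xi$ be a $\sigma$-noise for which Assumption 1 holds almost surely. The constant step of Theorem 3(i) gives*
$$\mathbb E\,\tau_\epsilon\le\frac{\Lambda SA}{\sigma\epsilon}\log^2\Big(3+\frac\sigma{SA\epsilon}\Big).$$

*(c) In the setting of (b), let $\beta\in(0,1)$ and $\delta=\beta\sigma/(SA)$. With probability at least $1-\beta$, the steps of Theorem 3(ii) give $\tau_\epsilon\le4\Lambda SA/(\beta\sigma\epsilon)$ for all $\epsilon\le\delta$.*

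*Proof.* Parts (a) and (c) combine Corollary 1 with Theorem 3(ii). For (b), apply (6) to the decreasing function $h(t)=\log(3+t/\epsilon)/(t+\epsilon)$. □

### 4.1 A Matching Lower Bound with a Single State

The example below has a kink at its optimum for every realization of the noise. Inside a thin strip around the kink, the gradient pushes the policy along the kink toward the optimum. Outside the strip, it pushes back. Short steps make little progress, and long steps leave the strip.

**Theorem 4.** *Let $0<\sigma\le1/300$ and $0<\epsilon\le10^{-4}\sigma$. There is a robust MDP with one state, three actions, $\gamma=0$, and a compact convex reward set in $[\frac18,\frac78]^3$, with the following property. Let $\xi$ be uniform on $[0,\sigma]^3$. With probability at least $1/128$, every run of (2) that starts with $\pi_0(3)=0$ and uses extreme points as worst models has*
$$\tau_\epsilon\ge\frac{10^{-5}}{\sigma\epsilon}.$$
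*This holds simultaneously for all step size sequences $\eta_k\ge0$.*

*Proof.* *Construction.* The coordinates $x=\pi(1)-\pi(2)$ and $y=\sqrt3\,\pi(3)$ map $\Pi$ by a similarity onto the triangle with vertices $(\pm1,0)$ and $(0,\sqrt3)$. Set
$$\lambda=\frac{8\sigma}{\sqrt3}\le\frac1{64},\qquad N=\Big\lfloor\sqrt{\lambda/(2^{15}\epsilon)}\Big\rfloor\ge1,\qquad\ell=\frac1{2N}.$$
Let $q(y)=\lambda y^2/2$, and let $\hat q$ be its piecewise linear interpolation on the grid $\ell\mathbb Z$. Then $0\le\hat q-q\le\lambda\ell^2/8$. Consider two families of affine functions:

- *outer* functions: $\pm2x$ plus the tangent to $q$ at a point of $[0,2]$;
- *inner* functions: $\pm x$ plus the affine piece of $\hat q$ on a grid cell in $[0,2]$.

Each such function $\alpha$ satisfies $|\alpha|\le3$ on the triangle. Let $R_\alpha$ be the reward vector with $\langle\pi,R_\alpha\rangle=\frac12-\alpha/8$. The reward set is the convex hull of these vectors, so each extreme point is some $R_\alpha$.

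After adding $\xi$, and up to an additive constant,
$$-8\rho=\max\{2|x|+q(y),\ |x|+\hat q(y)\}-ux-\lambda\zeta y,\tag{10}$$
where $u=4(\xi_1-\xi_2)$ satisfies $|u|\le\frac14$, and $\zeta=(\xi_3-\frac{\xi_1+\xi_2}2)/\sigma$.

Conditioning on $\xi_1+\xi_2\le\sigma$ shows that $\zeta$ has density at least $\frac12$ on $[0,\frac12]$. So with probability at least $1/128$, some grid point $y^*\in\{\ell,\dots,N\ell\}$ satisfies
$$\tfrac{14}{32}\ell\le y^*-\zeta\le\tfrac{15}{32}\ell.$$
Fix such a realization. The right side of (10) is at least $\hat q(y)-\lambda\zeta y$, with equality at $x=0$. On $[0,y^*]$, this function has slope at most $-\lambda\ell/32$. Comparing with the policy $(0,y^*)$ gives
$$y\le y^*-\ell/16\implies D\ge\lambda\ell^2/4096\ge2\epsilon.\tag{11}$$

*One step.* A step moves $(x,y)$ to $(\tilde x,\tilde y)=(x,y)+\eta(w_x,w_y)$ and projects onto the triangle. Here $\eta$ is a fixed multiple of $\eta_k$, and there are two possibilities:

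- an outer function is used, $\frac74\le|w_x|\le\frac94$, and $w_y=\lambda(\zeta-y)$;
- an inner function is used, $|x|\le\lambda\ell^2/8$, $|w_x|\ge\frac34$, and $w_y=\lambda(\zeta-m)$, where $m$ is the midpoint of a cell containing $y$.

Let $c=\lambda\ell/10$, $\bar y=y^*-3\ell/16$, and $\psi(x,y)=y-c|x|$. We claim that the values $\psi_k$ along the run satisfy
$$\psi_{k+1}\le\max\{\psi_k+\lambda^2\ell^3/40,\ \bar y+\ell/32\}.\tag{12}$$

If the projected point has $y=0$, then $\psi_{k+1}\le0$ and (12) holds. Otherwise, the projection subtracts a nonnegative combination of $(\sqrt3,1)$ and $(-\sqrt3,1)$. Since $\sqrt3c\le1$, this does not increase $\psi$. It remains to consider $\tilde\psi=\psi(\tilde x,\tilde y)$ in four cases.

1. *$y\ge\bar y$, outer step.* Here $w_y\le-\lambda\ell/4\le-c|w_x|$ and $|\tilde x|\ge|x|-\eta|w_x|$. So $\tilde\psi\le\psi_k$.
2. *$y\ge\bar y$, inner step.* Here $w_y\le\lambda\ell/16\le c|w_x|$ and $|\tilde x|\ge\eta|w_x|-|x|$. So $\tilde\psi\le\psi_k+2c|x|\le\psi_k+\lambda^2\ell^3/40$.
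3. *$y<\bar y$ and $\eta\le8$.* Here $w_y\le\lambda(\zeta-y+\ell/2)\le\lambda(\bar y-y+\ell/4)$ and $\eta\lambda\le\frac18$. So $\tilde\psi\le\tilde y\le\bar y+\ell/32$.
4. *$y<\bar y$ and $\eta>8$.* Since $w_y\le\lambda/2$, we have $|\tilde x|-1\ge\frac34\eta-2\ge3+\eta/64\ge\max\{0,\sqrt3\tilde y\}$. So the projection is a vertex $(\pm1,0)$, which was treated above.

*Conclusion.* We have $\psi_0\le0$ and $y_k\le\psi_k+c\le\psi_k+\ell/32$. So (12) gives
$$y_k\le y^*-\ell/8+k\lambda^2\ell^3/40.$$
By (11), $D_k\ge2\epsilon$ whenever $k\le10N^2/\lambda^2$. Finally, $N^2\ge\lambda/(2^{17}\epsilon)$, so $10N^2/\lambda^2\ge10^{-5}/(\sigma\epsilon)$. □

## 5 Discussion

For every s-rectangular uncertainty set, robust policy gradient attains the rate $O(1/\epsilon)$ outside a null set of rewards. The noise does not remove the kinks. It creates quadratic growth, with a sharp probability bound that depends on neither the uncertainty set nor the horizon. Theorem 1 also covers discounted zero-sum stochastic games with noise on the maximizer's actions, by taking $\mathcal U_s$ to be the set of models induced by the opponent's mixed actions.

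The guarantees concern the perturbed problem, as is usual in smoothed analysis. With noise in $[0,\sigma]$, transferring a policy back to the unperturbed problem costs at most $H\sigma$. The upper and lower bounds match in $\sigma$ and $\epsilon$ up to a squared logarithm. The lower bound is specific to the update (2), and its instance depends on $\sigma$ and $\epsilon$. We have not optimized the polynomial $\Lambda$, and a last-iterate version of Theorem 3 remains open.
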